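\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{What Resampling Stability Can Certify When Identifying Gene-Environment Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Running title}: The Exact Error Exponent of Stability Selection

\begin{abstract}
In studies of disease prognosis, gene-environment (G$\times$E) interactions are often identified by robust penalized methods that supply no significance level. The findings are then supported by their stability under resampling. The standard error bounds for stability need disjoint subsamples, and so exclude leave-one-out analysis, most cross validation, and the bootstrap. In this study, we determine what stability certifies under every resampling scheme, over all identification methods and all distributions of independent subjects. If an interaction is identified in a single resample with probability $\eps$, the largest possible probability that its stability reaches $\tau$ is $\eps^{\kappa+o(1)}$, where $\kappa$ is given by a weight allocation problem. The constants in the bounds do not depend on the sample size. For subsamples containing a fraction $\rho>0.7$ of the data, $\kappa$ jumps from $1$ to $1/\rho$ at $\tau=\rho$. We show that this jump is equivalent to the recently proved Manickam--Mikl\'os--Singhi inequality. For the bootstrap with large samples, $\kappa$ is $1$ for $\tau\le0.632$, $3/2$ for $0.633\le\tau\le0.693$, and $e/(e-1)$ for $0.846\le\tau<1$. At the dimensions of a published lung cancer study, perfect leave-one-out stability lowers the worst-case expected number of false findings from 33 to 32.4. Deleting one third of the subjects lowers it to less than one.
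\end{abstract}

\section*{Introduction}

The course of a complex disease depends on genetic (G) factors, environmental (E) factors, and their interactions. A profiling study may examine tens of thousands of candidate interactions in a few hundred patients, whose survival times are censored and sometimes wrongly recorded. Methods suited to such data return a short list of interactions. It is much harder to say how many entries of the list are false.

Denote the numbers of subjects, genes, and E variables by $n$, $p$, and $q$. A common analysis has two steps. (a) Fit a penalized model and retain the top-ranked interactions. For example, \citet{chai} fit one accelerated failure time model per gene, using Kaplan--Meier weights, an exponential squared loss, and a Lasso penalty. (b) Repeat the fit on resampled data, and report how often each interaction is identified. This frequency is called its stability. \citet{chai} delete one subject at a time. Others delete a fixed fraction of the subjects or use the bootstrap \citep{sauerbrei,bach}.

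A difficulty with step (b) is that the evidence it provides is unknown. In the lung cancer analysis of \citet{chai}, all but three of the identified interactions have stability at least $0.995$. Yet two of the three competing methods find none of them, and the authors observe that they have no objective means of choosing between the lists. A direct distribution theory is hard to obtain, because the objective function is not concave and the output depends on the tuning and starting values. This calls for a guarantee that holds whatever method is used in step (a).

In the literature, such guarantees have been developed for small subsamples. Suppose that a variable is selected from a half-sample with probability $\eps$. \citet{mb} and \citet{ss} showed that its stability reaches $\tau>1/2$ with probability at most $\eps^2/(2\tau-1)$. \citet{bdb} extended this to subsamples of size $\lfloor n/L\rfloor$ with $L$ an integer. These arguments use the independence of disjoint subsamples, which do not exist when a resample contains a fraction $\rho>1/2$ of the subjects. For overlapping subsamples, the closest results come from combinatorial probability. Shearer's lemma \citep{cgfs}, the inequality of \citet{finner}, and the box theorem of \citet{bt} address the case $\tau=1$. For $\tau<1$, the tail bound of \citet{glss} gives the order $\eps^{\tau/\rho}$. As shown below, that exponent is not the true one.

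Consider any method applied to independent subjects, and any resampling scheme. Our goal is to find the largest probability with which a rarely identified interaction can appear stable. We obtain its exact exponent, with upper bounds whose constants are free of $n$. The argument needs neither disjoint subsamples nor identical distributions. We then evaluate the exponent for the schemes in common use.

\section*{Error control by stability}

\subsection*{Data and model settings}

For subject $i$, let $O_i=(y_i,\delta_i,\mathbf x_i,\mathbf z_i)$ collect the observed log time, the event indicator, and the E and G measurements. The $O_i$'s are independent and may have different distributions. Censoring, disease subtypes, and contamination acting independently on each subject are all allowed.

A \emph{scheme} is the distribution $\mu$ of the nonempty set $S\subseteq[n]=\{1,\ldots,n\}$ of subjects who appear in a resample. Fix one interaction. Let $h_S(O_S)\in[0,1]$ be the probability that it is identified, given $S$ and $O_S=(O_i)_{i\in S}$. This probability averages over any other randomness, such as bootstrap multiplicities and random starting values. We call the collection $(h_S)$ a \emph{rule}. The stability of the interaction is
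\[
U=\sum_S\mu(S)\,h_S(O_S),
\]
and $EU$ is the probability of identifying it in one resample of a new dataset. Define
\[
\Psi_\mu(\eps,\tau)=\sup\{\Pr(U\ge\tau):\ EU\le\eps\},
\]
where the supremum is over all rules and all distributions of independent subjects.

Following \citet{ss}, we count as false a finding with $EU\le\eps$. Among $N=pq$ candidates, the expected number of false findings with stability at least $\tau$ is at most $N\Psi_\mu(\eps,\tau)$, whatever the dependence among genes. Suppose that each fit lists $m$ interactions, that the null interactions are equally likely to be listed, and that the method does no worse than random guessing. Then every null interaction has $EU\le m/N$ \citep{mb}.

\subsection*{The stability exponent}

\noindent{\bf Weight allocation} For a vector $w$, write $w(S)=\sum_{i\in S}w_i$. Spread one unit of weight over the subjects, so that a resample captures as much of it as possible with probability at least $\tau$:
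\begin{equation}\label{alloc}
a_\mu(\tau)=\max\big\{a:\ \mu\{w(S)\ge a\}\ge\tau\text{ for some }w\ge0\text{ with }w([n])=1\big\}.
\end{equation}
Set $\kappa_\mu(\tau)=1/a_\mu(\tau)$. For uniform subsampling, \eqref{alloc} is a form of the Kikuta--Ruckle problem \citep[see][]{csoka}. Our main result, Theorem~\ref{main}, gives for every scheme and every $\tau\in(0,1]$
\begin{equation}\label{law}
\Psi_\mu(\eps,\tau)=\eps^{\kappa_\mu(\tau)+o(1)}\qquad\text{as }\eps\to0.
\end{equation}

The explanation is as follows. A false finding requires a coincidence in the data, and $w_i$ is the share of subject $i$ in that coincidence. If the whole coincidence has probability $\alpha$, a share $a$ of it has probability $\alpha^a$. A rule that reacts to any share $a$ thus has $\eps\approx\alpha^{a}$. The theorem shows that no method has a worse exponent than such a rule.

\medskip
\noindent{\bf Subsampling} Delete $d$ subjects at random, and let $\rho=1-d/n$. If $\rho>0.7$ or $d$ divides $n$, Theorem~\ref{sub} gives
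\begin{equation}\label{dich}
\Psi_\mu(\eps,\tau)=\frac{\eps}{\tau}\quad(\eps\le\tau\le\rho),
\qquad
\eps^{1/\rho}\le\Psi_\mu(\eps,\tau)\le\Big(\frac{\eps}{\tau-\rho}\Big)^{1/\rho}\quad(\tau>\rho).
\end{equation}
A threshold at or below the retained fraction gives nothing beyond Markov's inequality. Every threshold above it gives the same exponent as perfect stability. The exponent $2$ of \citet{mb} is the case $\rho=1/2$. The number $0.7$ cannot be lowered, since \eqref{dich} fails for $n=10$ and $d=3$.

\medskip
\noindent{\bf Bootstrap} Theorem~\ref{large} lets $n\to\infty$ and $\eps\to0$ at arbitrary relative rates. For the bootstrap, the limiting exponent takes at least three values:
\begin{equation}\label{boot}
\kappa(\tau)=
\begin{cases}
1,&0<\tau\le1-e^{-1}\approx0.632,\\
3/2,&1-e^{-1}<\tau\le1-3e^{-2}+2e^{-3}\approx0.694,\\
e/(e-1)\approx1.582,&0.845\approx2-2/\sqrt3<\tau<1.
\end{cases}
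\end{equation}
In the remaining range it lies between $3/2$ and $e/(e-1)$. For comparison, the exponent $\tau/\rho$ equals $1.03$ at $\tau=0.65$. Formal statements and proofs are given in the Appendix.

\subsection*{Computation}

Usually $U$ is approximated by an average $\hat U$ over $B$ independent resamples. Hoeffding's inequality, applied conditionally on the data, gives
\[
\Pr(\hat U\ge\tau)\le\Psi_\mu(\eps,\tau-\gamma)+e^{-2B\gamma^2},\qquad 0<\gamma<\tau.
\]
Hence, for fixed $\gamma$, it is enough to take $B$ of order $\log(1/\eps)$. For repeated $K$-fold cross validation, Theorem~\ref{sub}(c) applies with no Monte Carlo error. In all cases, tuning parameters must be fixed in advance or chosen within each resample.

\section*{Implications for the lung squamous cell carcinoma data}

The study of \citet{chai} has $n=404$ subjects and $N=18{,}969\times4=75{,}876$ candidate interactions, of which 33 are retained. We use only these published figures and take $\eps=33/N$. Table~\ref{tab} shows what each design can guarantee.

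\begin{table}[h]
\centering
\caption{Expected number of stable false findings. The last row uses Theorem~\ref{sub}(a) for $d=1$. For $d>1$ it uses Theorem~\ref{sub}(c), for identically distributed subjects and a method that ignores their labels.}
\label{tab}
\smallskip
\begin{tabular}{lccccc}
\hline
Subjects deleted, $d$&1&41&81&135&202\\
\hline
Exact worst case at $\tau=1$&32.4&13.8&4.74&0.68&0.014\\
Upper bound at $\tau=0.95$&34.8&28.0&6.36&0.81&0.016\\
\hline
\end{tabular}
\end{table}

In the worst case, perfect stability multiplies the expected number of false findings by $\eps^{d/(n-d)}$. For $d\le n/2$, this factor tends to zero exactly when $d\log(1/\eps)/n\to\infty$. Here $n/\log(1/\eps)\approx52$, so deleting one subject is far from enough.

This weakness is not confined to artificial rules. Theorem~\ref{null} considers the standardized score of the Kaplan--Meier weighted exponential squared loss, for a normally distributed gene unrelated to the outcomes and E variables. With $n=404$ and the cutoff $3.52$ that corresponds to $\eps$, a null interaction passing the cutoff has expected leave-one-out stability at least $0.83$. This holds for any pattern of censoring and contamination. The stabilities reported for the full penalized fit average about $0.91$. They therefore provide little evidence on whether the reported interactions are real.

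\section*{Discussion}

Stability is often the only evidence offered for a list of G$\times$E interactions. In this study, we have shown that its worst-case error exponent is given by \eqref{alloc} under every resampling scheme. For subsampling, the threshold should exceed the retained fraction, and many more than $n/\log(N/m)$ subjects should be deleted. The general results use no feature of survival data. They are also tail bounds for U-statistics with a $[0,1]$-valued kernel of small mean, whose order may be close to $n$.

There are some limitations. The bounds concern rarely identified interactions, so they do not protect against systematic errors such as confounding. The exponent is characterized for all schemes, but is in closed form only in the ranges stated. In particular, its value for the bootstrap between $0.694$ and $0.845$ remains open. Theorem~\ref{sub}(b) when $d$ does not divide $n$, and Theorem~\ref{large}(c), use recent preprints on nonnegative subset sums. The other results do not. Finally, the constants in Theorem~\ref{main}(a) and (b) are large, and Theorem~\ref{sub} is better suited to numerical use.

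\clearpage
\begin{center}{\Large\bf Appendix}\end{center}

\section*{Stability properties}

Throughout, $n\ge2$ and $0<\eps<1$. Conditions C1 and C2 below are part of the definition of $\Psi_\mu$. Condition C3 is assumed only where stated.
\begin{description}
\item[C1.] $O_1,\ldots,O_n$ are independent.
\item[C2.] $S$ is nonempty and independent of the data, and each $h_S$ is a measurable function of $O_S$ with values in $[0,1]$.
\item[C3.] $\mu\{i\in S\}=\rho$ for all $i$, and $\mathrm{Var}_\mu\{v(S)\}\le\frac12\sum_iv_i^2$ for all $v\in\mathbb R^n$.
\end{description}

\begin{remark}
C3 holds for uniform subsampling and for the bootstrap. Their inclusion indicators are exchangeable with a common covariance $c\le0$. The eigenvalues of the covariance matrix are $\rho(1-\rho)+(n-1)c\ge0$ and $\rho(1-\rho)-c$. Hence the largest is at most $\rho(1-\rho)n/(n-1)\le1/2$.
\end{remark}

\begin{theorem}\label{main}
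Let $\mu$ be any scheme, $0<\gamma<\tau\le1$, and $1\le\kappa\le\kappa_\mu(\tau-\gamma)$.
\begin{enumerate}
\item[(a)] We have $\Psi_\mu(\eps,\tau)\ge\eps^{\kappa_\mu(\tau)}$. For $\eps<\gamma/2$,
\[
\Psi_\mu(\eps,\tau)\le\Big(\frac{2\eps}{\gamma}\Big)^{\kappa}\exp\left(\sqrt{\frac{8\kappa^3}{\gamma}\log\frac{\gamma}{2\eps}}\right).
\]
Consequently, $\log\Psi_\mu(\eps,\tau)/\log\eps\to\kappa_\mu(\tau)$ as $\eps\to0$.
\item[(b)] If C3 holds and $\Delta=1/\kappa-\rho>0$, then $\Psi_\mu(\eps,\tau)\le\big(2e^{36/(\gamma\Delta)}\eps/\gamma\big)^\kappa$.
\item[(c)] If $|S|=\rho n$ almost surely and $\kappa=1/\rho$, then $\Psi_\mu(\eps,\tau)\le(\eps/\gamma)^{1/\rho}$.
\end{enumerate}
\end{theorem}

Say that $(n,d)$ has the \emph{MMS property} if, for any $n$ real numbers with sum zero, at least a fraction $d/n$ of the $d$-subsets have a nonnegative sum. This holds when $d$ divides $n$, because every partition into $d$-sets has a nonnegative part. Manickam, Mikl\'os and Singhi conjectured it for $n\ge4d$. The conjecture was proved by \citet{fc}; see also arXiv:2612.08455 and arXiv:2612.12625. \citet{liu} extended the property to all pairs with $3n>10d$.

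\begin{theorem}\label{sub}
Let $S$ be uniform among the subsets of size $n-d$, where $1\le d<n$, and let $\rho=1-d/n$.
\begin{enumerate}
\item[(a)] $\Psi_\mu(\eps,\tau)=\eps/\tau$ for $\eps\le\tau\le\rho$, and $\Psi_\mu(\eps,1)=\eps^{1/\rho}$.
\item[(b)] The bound $\Psi_\mu(\eps,\tau)\le\{\eps/(\tau-\rho)\}^{1/\rho}$ holds for all $\eps$ and all $\tau\in(\rho,1]$ if and only if $(n,d)$ has the MMS property. Otherwise $\kappa_\mu(\tau)<1/\rho$ for some $\tau>\rho$. In particular, \eqref{dich} holds if $d$ divides $n$ or $\rho>0.7$, and fails for $(n,d)=(10,3)$.
\item[(c)] Let $K=\lceil n/d\rceil$. If $Eh_S\le\eps$ for every $S$, then for $1-1/K<\tau\le1$,
\[
\Pr(U\ge\tau)\le\frac{\eps^{K/(K-1)}}{1-K(1-\tau)}.
\]
The same bound holds when $U$ is the average over the training sets of any number of $K$-fold partitions chosen independently of the data.
\end{enumerate}
\end{theorem}

The hypothesis of (c) follows from $EU\le\eps$ when the subjects are identically distributed and the rule ignores their labels. The case $\tau=1$ of (a) also follows from Finner's inequality, and is included for completeness.

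For large samples, let $B_1,B_2,\ldots$ be independent Bernoulli$(\rho)$ variables. For $0<\tau<1$, let $a_\rho(\tau)$ be the supremum of those $a$ for which $\Pr(\sum_lw_lB_l\ge a)\ge\tau$ for some finite probability vector $w$. Set $\kappa_\rho=1/a_\rho$.

\begin{theorem}\label{large}
Let $\mu_n$ be permutation-invariant schemes with $|S|/n\to\rho\in(0,1)$ in probability, and let $\eps_n\to0$. At every continuity point $\tau$ of the monotone function $\kappa_\rho$,
\[
\frac{\log\Psi_{\mu_n}(\eps_n,\tau)}{\log\eps_n}\to\kappa_\rho(\tau).
\]
The limit is unchanged if the supremum defining $\Psi$ is restricted to identically distributed subjects and rules that ignore labels. With $K=\lceil1/(1-\rho)\rceil$, the following hold.
\begin{enumerate}
\item[(a)] $\kappa_\rho(\tau)=1$ for $\tau\le\rho$.
\item[(b)] $K/(K-1)\le\kappa_\rho(\tau)\le1/\rho$ for $\tau>\rho$. The first inequality is an equality if also $\tau\le\rho^K+K\rho^{K-1}(1-\rho)$.
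\item[(c)] $\kappa_\rho(\tau)=1/\rho$ for all $\tau>\rho$ if $\rho\ge0.7$.
\item[(d)] $\kappa_\rho(\tau)=1/\rho$ for all $\tau>2-2/\sqrt3$ if $\rho(1-\rho)\ge1/6$.
\item[(e)] For the bootstrap, $\kappa_\rho$ satisfies \eqref{boot}. If $1-e^{-1}<\tau<1-3e^{-2}+2e^{-3}$, there are $C$ and $n_0$, depending only on $\tau$, such that $\eps^{3/2}\le\Psi_{\mu_n}(\eps,\tau)\le C\eps^{3/2}$ for all $\eps$ and all $n\ge n_0$.
\end{enumerate}
\end{theorem}

The last result concerns the loss of \citet{chai}. Regard $(y_i,\delta_i,\mathbf x_i)$, $i\le n$, as arbitrary fixed values sorted by $y_i$. With $k_i=n-i+1$, the Kaplan--Meier weights are
\begin{equation}\label{km}
\omega_l=\frac{\delta_l}{n}\prod_{m<l}\Big(\frac{k_m}{k_m-1}\Big)^{1-\delta_m}.
\end{equation}
For gene $j$, E variable $k$, and a fixed $\theta>0$, put $c_i=\omega_ix_{i,k}y_i\exp(-y_i^2/\theta)$, and assume $\mathbf c\neq0$. At the zero coefficient vector, the derivative of the exponential squared loss with respect to the interaction coefficient is proportional to
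\[
Z=\sum_ic_iz_{i,j}\big/\|\mathbf c\|_2.
\]
The \emph{score rule} identifies the interaction when $|Z|>t$. After a deletion, the weights and $\mathbf c$ are recomputed with the same ordering, and nothing is identified if $\mathbf c$ vanishes.

\begin{theorem}\label{null}
If $z_{1,j},\ldots,z_{n,j}$ are independent $N(0,1)$, then for every $t>0$ the leave-one-out stability of the score rule satisfies
\[
E\big(U\,\big|\,|Z|>t\big)\ge1-\sqrt{\frac\pi8}\Big(t+\frac1t\Big)\Big(\frac1{\sqrt n}+\frac{2+\log n}{n}\Big).
\]
\end{theorem}

For $1\le t=O(\sqrt{\log p})$, the right side tends to one whenever $\log p=o(n)$.

\medskip
We now give the proofs. They rest on the following lemma, which assigns random weights to the subjects without reference to $S$. It is a pointwise counterpart of the chain rule proof of Shearer's lemma.

\begin{lemma}\label{transfer}
Let $A=\{U\ge\tau\}$ have probability $\alpha>0$. Put $L=\log(1/\alpha)$, $Q=\Pr(\cdot\mid A)$, and $\mathcal F_i=\sigma(O_1,\ldots,O_i)$. There are $\mathcal F_i$-measurable variables $v_i$ such that, $Q$-almost surely,
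\begin{equation}\label{vprop}
\sum_iv_i=L,\qquad E_Q(e^{-v_i}\mid\mathcal F_{i-1})\le1,
\end{equation}
and $Eh_S\ge E_Q\{h_Se^{-v(S)}\}$ for every $S$. Consequently, for all real $a$ and $t$,
\begin{equation}\label{key}
EU\ge\alpha^ae^{-t}\big[\tau-(Q\otimes\mu)\{v(S)-aL>t\}\big].
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{transfer}}

Let $P_i$ be the law of $O_i$, and let $M_i=\int 1_A\,dP_{i+1}\cdots dP_n$. Then $M_0=\alpha$ and $M_n=1_A$. Define $f_i=M_i/M_{i-1}$, with $f_i=1$ where $M_{i-1}=0$. The function $f_i$ depends only on $O_1,\ldots,O_i$, and $\int f_i\,dP_i=1$ for all values of $O_1,\ldots,O_{i-1}$.

Under $Q$, every $M_i$ is almost surely positive, and $f_i$ is the conditional density of $O_i$ given $\mathcal F_{i-1}$ with respect to $P_i$. Put $v_i=\log f_i$. The sum of the $v_i$'s telescopes to $L$, and $E_Q(e^{-v_i}\mid\mathcal F_{i-1})=P_i(f_i>0)\le1$.

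Fix $S$ and the value of $O_S$. Integrate $\prod_{i\notin S}f_i$ over the variables $O_i$, $i\notin S$, in decreasing order of $i$. At each step the variable being integrated occurs in only one remaining factor, whose integral is one. Since $h_S$ depends only on $O_S$,
\[
Eh_S=E\Big(h_S\prod_{i\notin S}f_i\Big)\ge E\Big(1_Ah_S\prod_{i\notin S}f_i\Big)=\alpha E_Q\{h_Se^{L-v(S)}\}=E_Q\{h_Se^{-v(S)}\}.
\]
Average over $S$, and restrict the expectation to the event $v(S)\le aL+t$. As $h_S\le1$ and $E_{Q\otimes\mu}h_S=E_QU\ge\tau$, this gives \eqref{key}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{main}}

With $w$ ranging over probability vectors and $\mathcal H$ over families of subsets of $[n]$,
\[
a_\mu(\tau)=\max_{\mu(\mathcal H)\ge\tau}\ \max_w\ \min_{S\in\mathcal H}w(S).
\]
There are finitely many families. Hence the maximum is attained, $1/n\le a_\mu(\tau)\le1$, and $a_\mu(\tau-\gamma)=a_\mu(\tau)$ for all small $\gamma$. The limit in (a) therefore follows from the two bounds.

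\emph{Lower bound.} Let $w$ attain $a_\mu(\tau)$, and put $\eta=\eps^{\kappa_\mu(\tau)}$. Take the $O_i$'s uniform on $[0,1]$, and let
\[
h_S=1\{w(S)\ge a_\mu(\tau)\}\prod_{i\in S}1\{O_i\le\eta^{w_i}\}.
\]
Then $Eh_S\le\eta^{a_\mu(\tau)}=\eps$. With probability $\eta$ we have $O_i\le\eta^{w_i}$ for all $i$, and on that event $U\ge\tau$.

\emph{Upper bounds.} Put $a=1/\kappa\in[a_\mu(\tau-\gamma),1]$. For every nonnegative vector $b$,
\begin{equation}\label{nonneg}
\mu\{b(S)>a\,b([n])\}<\tau-\gamma.
\end{equation}
Otherwise, normalizing $b$ and minimizing over this finite family of sets would give $a_\mu(\tau-\gamma)>a$. Take any rule with $EU\le\eps$ and $\alpha=\Pr(U\ge\tau)>0$, and apply Lemma~\ref{transfer}.

In case (c), adding a constant to all coordinates of $b$ does not change $b(S)-\rho\,b([n])$. Thus \eqref{nonneg} holds for all real vectors, including $v$. Now \eqref{key} with $t=0$ gives $\eps\ge\gamma\alpha^\rho$, which proves (c).

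In the other cases, the negative values of $v_i$ have to be controlled. Let $r_i=\min(v_i,2)$, and write $E_{i-1}$ for $E_Q(\cdot\mid\mathcal F_{i-1})$. By \eqref{vprop}, $r_i$ has moments of all orders under $Q$. Squaring $e^{-v_i/2}\ge1-r_i/2\ge0$ gives
\begin{equation}\label{quad}
r_i-r_i^2/4\ge1-e^{-v_i}.
\end{equation}
Together with \eqref{vprop}, this yields $E_{i-1}r_i^2\le4E_{i-1}r_i$.

For (a), write $v_i=b_i+\xi_i$, where
\[
b_i=(v_i-2)_++E_{i-1}r_i\ge0,\qquad\xi_i=r_i-E_{i-1}r_i.
\]
Then
\[
v(S)-aL=\{b(S)-a\,b([n])\}+W_S,\qquad W_S=\sum_i(1\{i\in S\}-a)\xi_i.
\]
For fixed data, \eqref{nonneg} shows that the term in braces is positive with $\mu$-probability less than $\tau-\gamma$. For fixed $S$, $W_S$ is a sum of martingale differences under $Q$, so
\[
E_QW_S^2\le\sum_iE_Qr_i^2\le4E_Q\sum_ir_i\le4L.
\]
Here $L>0$, because $\alpha\le\eps/\tau<1$. By Chebyshev's inequality, $W_S$ exceeds $t=\sqrt{8L/\gamma}$ with probability at most $\gamma/2$. Thus \eqref{key} gives $\eps\ge(\gamma/2)e^{-aL-t}$, that is,
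\[
L\ge\kappa\ell-\kappa\sqrt{8L/\gamma},\qquad\ell=\log\{\gamma/(2\eps)\}.
\]
If $L<\kappa\ell$, this implies $L\ge\kappa\ell-\sqrt{8\kappa^3\ell/\gamma}$. The same inequality is trivial if $L\ge\kappa\ell$. This proves (a).

For (b), let $R=\sum_ir_i$, $V=\sum_ir_i^2$, and $g_i=r_i-r_i^2/8$. We claim that
\[
g_i-g_i^2/8\ge1-e^{-v_i}.
\]
If $v_i\ge0$, then $0\le g_i\le r_i$, and the claim follows from \eqref{quad}. If $v_i=-x<0$, the left side equals $-x-x^2/4-x^3/32-x^4/512$, which is at least $1-e^x$. Hence $E_{i-1}g_i^2\le8E_{i-1}g_i$.

The inequality of \citet{ds} states that martingale differences $D_i$ with conditional variances $\sigma_i^2$ satisfy $\Pr(\sum D_i\ge u+\lambda\sum\sigma_i^2)\le1/(1+\lambda u)$ for $u,\lambda>0$. Apply it under $Q$ with $D_i=E_{i-1}g_i-g_i$, $\lambda=1/8$, and $u=32/\gamma$. Since $\sum_ig_i=R-V/8$, we obtain
\[
Q(R\le V/8-u)\le\gamma/4.
\]
Fix data outside this event, and let $t=36/(\gamma\Delta)$. If $r(S)-aR>t$, then, using $\Delta\le1$,
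\[
r(S)-\rho R>t+\Delta R\ge\frac4{\gamma\Delta}+\frac{\Delta V}8\ge\sqrt{\frac{2V}{\gamma}}.
\]
By C3 and Chebyshev's inequality, this has $\mu$-probability at most $\gamma/4$. Apply \eqref{nonneg} to the nonnegative vector $v-r$, and add the three probabilities. The result is $(Q\otimes\mu)\{v(S)-aL>t\}\le\tau-\gamma/2$. By \eqref{key}, $\eps\ge(\gamma/2)e^{-t}\alpha^{1/\kappa}$, which proves (b). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{sub}}

(a) Markov's inequality gives $\Psi_\mu\le\eps/\tau$. For $\eps\le\tau\le\rho$, equality is attained with $O_1$ uniform on $[0,1]$ and $h_S=(\tau/\rho)1\{1\in S,\ O_1\le\eps/\tau\}$.

Equal weights show that $a_\mu(\tau)\ge\rho$. Hence $\Psi_\mu(\eps,\tau)\ge\eps^{1/\rho}$ for every $\tau$, by Theorem~\ref{main}(a). If $\tau=1$, then $h_S=1$ on $A$ for all $S$ of size $n-d$. Lemma~\ref{transfer} and Jensen's inequality give $\eps\ge E_{Q\otimes\mu}e^{-v(S)}\ge e^{-\rho L}=\alpha^\rho$.

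(b) For a probability vector $w$, the numbers $x_i=w_i-1/n$ sum to zero, and $w(S)-\rho=-x(S^c)$. Every zero-sum vector is a positive multiple of such an $x$. The MMS property is therefore equivalent to
\begin{equation}\label{mms}
\mu\{w(S)>\rho\}\le\rho\quad\text{for every probability vector }w.
\end{equation}
If \eqref{mms} holds, then $\kappa_\mu(\tau-\gamma)=1/\rho$ for $0<\gamma<\tau-\rho$. Apply Theorem~\ref{main}(c), and let $\gamma\uparrow\tau-\rho$.

If \eqref{mms} fails for some $w$, take $\tau=\mu\{w(S)>\rho\}>\rho$. Then $\kappa_\mu(\tau)<1/\rho$, and the lower bound $\eps^{\kappa_\mu(\tau)}$ contradicts the stated upper bound for small $\eps$.

For $(n,d)=(10,3)$, use the standard counterexample with seven numbers equal to $3$ and three equal to $-7$. Only $35$ of the $120$ triples have a nonnegative sum, and $35/120<3/10$.

(c) Choose $K$ sets of size $d$ that cover $[n]$. Apply a uniform random permutation of $[n]$ to them, and denote their complements by $S_1,\ldots,S_K$. Each $S_k$ has law $\mu$, and each subject lies in at most $K-1$ of them.

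The inequality of \citet{finner} states that $E\prod_k\phi_k\le\prod_k(E\phi_k^s)^{1/s}$ if each $\phi_k\ge0$ is a function of $O_{S_k}$ and each index lies in at most $s$ of the sets. Taking $s=K-1$, conditionally on the permutation, gives $E\prod_kh_{S_k}\le\eps^{K/(K-1)}$. On the other hand, $\prod_kh_{S_k}\ge1-\sum_k(1-h_{S_k})$, so
\[
E\Big(\prod_kh_{S_k}\,\Big|\,O_1,\ldots,O_n\Big)\ge\{1-K(1-U)\}_+.
\]
Markov's inequality gives the bound. For repeated cross validation, let $S_1,\ldots,S_K$ be the training sets of one of the partitions, chosen at random. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{large}}

Many equal weights and the law of large numbers give $\rho\le a_\rho(\tau)\le1$. Fix a small $\gamma>0$.

For the upper bound on $\Psi$, order $[n]$ uniformly at random. Let $S$ and $S'$ be initial segments whose lengths are independent of the order and are distributed as $|S|$ under $\mu_n$ and as Binomial$(n,\rho)$, respectively. Then $S$ has law $\mu_n$, and $S'$ has independent Bernoulli$(\rho)$ indicators. For every probability vector $w$,
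\[
E|w(S)-w(S')|=n^{-1}E\big||S|-|S'|\big|,
\]
and the right side tends to zero. Markov's inequality now gives $a_{\mu_n}(\tau-\gamma)\le a_\rho(\tau-2\gamma)+\gamma$ for large $n$. Apply Theorem~\ref{main}(a) with $1/\kappa=\min\{1,a_\rho(\tau-2\gamma)+\gamma\}$. Its constants do not involve $n$, so
\[
\liminf_n\frac{\log\Psi_{\mu_n}(\eps_n,\tau)}{\log\eps_n}\ge\frac1{a_\rho(\tau-2\gamma)+\gamma}.
\]

For the lower bound on $\Psi$, take $0<a<a_\rho(\tau+\gamma)$ and a probability vector $(w_1,\ldots,w_s)$ with $\Pr(\sum_lw_lB_l\ge a)\ge\tau+\gamma$. Put $\eta=(2^{-s}\eps_n)^{1/a}$. Let each subject independently have type $l\in[s]$ with probability $\eta^{w_l}/n$, and no type otherwise. Identify the interaction when the types present in the resample have total weight at least $a$. The subjects are identically distributed, and the rule ignores labels.

A given set $J$ of types is present in the data with probability at most $\eta^{w(J)}$. Hence $EU\le2^s\eta^a=\eps_n$. For $n\ge2s$, every type occurs exactly once with probability at least $(1-s/n)^n\eta\ge4^{-s}\eta$. On that event,
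\[
U=\mu_n\Big\{\sum_{l\le s}w_l1\{l\in S\}\ge a\Big\}.
\]
The first $s$ inclusion indicators converge in law to $B_1,\ldots,B_s$, so this is at least $\tau$ for large $n$. The upper limit of the ratio is therefore at most $1/a$. Let $a\uparrow a_\rho(\tau+\gamma)$ and then $\gamma\downarrow0$ to obtain the stated limit.

(a) Put all the weight on one subject.

(b) The theorem of \citet{frankl} states that if $Km\le(K-1)n$, and any $K$ members of a family of $m$-subsets of $[n]$ have a common element, then the family contains at most a fraction $m/n$ of all $m$-subsets. Any $K$ sets of weight greater than $1-1/K$ have a common element. Conditioning on $|S|$, we obtain for every permutation-invariant scheme and every probability vector $w$
\begin{equation}\label{inter}
\mu\{w(S)>1-1/K\}\le E|S|/n+\mu\{|S|>(1-1/K)n\}.
\end{equation}
Take $|S|=\lfloor\rho n\rfloor$, keep $w$ fixed by padding it with zeros, and let $n\to\infty$. As $\rho\le1-1/K$, we get $\Pr(\sum_lw_lB_l>1-1/K)\le\rho$. So $a_\rho(\tau)\le1-1/K$ for $\tau>\rho$. Equality in the stated range follows by using $K$ equal weights.

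(c) We pass from the MMS property to Bernoulli sums, a connection observed by \citet{ms}. Let $d=\lceil(1-\rho)n\rceil-1$, so that $3n>10d$ and $1-d/n\to\rho$. For fixed $w$ and $a>\rho$, \eqref{mms} gives $\mu\{w(S)\ge a\}\le1-d/n$ for large $n$. In the limit, $\Pr(\sum_lw_lB_l\ge a)\le\rho$. Hence $a_\rho(\tau)=\rho$ for $\tau>\rho$.

(d) \citet{hlnz} showed that $\Pr(X\le0)\ge(2\sqrt3-3)(EX^2)^2/EX^4$ for any nondegenerate $X$ with mean zero and a finite fourth moment. For $X=\sum_lw_l(B_l-\rho)$,
\[
\frac{EX^4}{(EX^2)^2}=3+\Big\{\frac1{\rho(1-\rho)}-6\Big\}\frac{\sum_lw_l^4}{(\sum_lw_l^2)^2}\le3.
\]
Thus $\Pr(\sum_lw_lB_l>\rho)\le2-2/\sqrt3$, which proves (d).

(e) For the bootstrap, $E|S|/n=1-(1-1/n)^n\to1-e^{-1}$, and $\mathrm{Var}(|S|/n)\le1/(2n)$ by C3. So $\rho=1-e^{-1}$ and $K=3$, and (a), (b) and (d) give \eqref{boot}.

Let $\tau$ be in the stated interval. Three equal weights give $a_{\mu_n}(\tau)\ge2/3$ for large $n$, and Theorem~\ref{main}(a) gives the lower bound. With $\gamma=(\tau-\rho)/2$, inequality \eqref{inter} gives $a_{\mu_n}(\tau-\gamma)\le2/3$ for large $n$. Apply Theorem~\ref{main}(b) with $\kappa=3/2$. Since $\Delta\to e^{-1}-1/3>0$, the resulting constant is bounded in $n$. \hfill$\Box$

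\medskip
\noindent{\bf Proof of Theorem~\ref{null}}

Let $\mathbf c^{(i)}$ be the coefficient vector after deleting subject $i$, with a zero in position $i$. Let $s_i\in[0,1]$ be the distance from $\mathbf c/\|\mathbf c\|_2$ to the span of $\mathbf c^{(i)}$. For $i<n$ and $l\neq i$, formula \eqref{km} gives $(n-1)c_l^{(i)}/n=c_lR_{il}$, where
\[
R_{il}=\Big(\frac{k_i-1}{k_i}\Big)^{(1-\delta_i)1\{l>i\}}\prod_{m<\min(i,l)}\Big\{\frac{(k_m-1)^2}{k_m(k_m-2)}\Big\}^{1-\delta_m}.
\]
The product over $m$ lies between $1$ and $\prod_{u>k_i}(u-1)^2/\{u(u-2)\}=k_i/(k_i-1)$. Hence $|R_{il}-1|\le1/(n-i)$, and $s_i\le|c_i|/\|\mathbf c\|_2+1/(n-i)$. Using $s_n\le1$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{angle}
\frac1n\sum_is_i\le\frac1{\sqrt n}+\frac{2+\log n}n.
\end{equation}

Suppose that $\mathbf c^{(i)}\neq0$, and let $Z'$ be the corresponding score. The weights are nonnegative, so the angle $\varphi$ between $\mathbf c$ and $\mathbf c^{(i)}$ is at most $\pi/2$. Thus $\varphi\le\pi s_i/2$. The pair $(Z,Z')$ has the law of $(H\cos\Theta,H\cos(\Theta-\varphi))$, where $\Theta$ is uniform on the circle, $H$ is independent of $\Theta$, and $\Pr(H>t)=e^{-t^2/2}$. The event $Z>t\ge Z'$ requires $H>t$ and, given $H$, confines $\Theta$ to a set of length at most $\varphi$. By symmetry,
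\[
\Pr(|Z|>t,\ |Z'|\le t)\le\frac\varphi\pi e^{-t^2/2}.
\]
Since $\Pr(|Z|>t)\ge\sqrt{2/\pi}\,e^{-t^2/2}/(t+1/t)$, the conditional probability of losing the interaction when subject $i$ is deleted is at most $\sqrt{\pi/8}\,(t+1/t)s_i$. If $\mathbf c^{(i)}=0$, then $s_i=1$, and the bound holds because it exceeds one. Averaging over $i$ and applying \eqref{angle} completes the proof. \hfill$\Box$

\end{document}
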